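# Convex hull of two quadratic or a conic quadratic and a quadratic inequality: a short direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Yıldıran [9] showed that the convex hull of a non-empty set given by two strict quadratic inequalities is either the whole space or is described by two aggregated inequalities. Building on his homogeneous theorem, Modaresi and Vielma [6] put these inequalities in conic quadratic form. They also obtained a relaxation for sets given by one strict conic quadratic and one strict quadratic inequality, which is exact under a containment assumption. We give a short, self-contained proof of these results, in every dimension and with no added assumption. The main step places each point of the proposed homogeneous hull on a segment between two feasible points. The segment is found by moving the aggregation weight slightly beyond the range in which the aggregated matrix has one negative eigenvalue. The versions for non-strict inequalities follow under the topological assumption of [6].

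**Keywords** Quadratic inequality, Conic quadratic inequality, Aggregation, Convex hull

## 1 Introduction

Many cutting planes for mixed integer nonlinear programming come from convexifying a quadratic or conic quadratic set after a second quadratic region has been removed from it [3, 5]. A basic tool for this purpose is aggregation, that is, taking convex combinations of the defining inequalities.

Yıldıran [9] proves that two aggregations describe the convex hull of a non-empty set given by two strict quadratic inequalities, unless this hull is the whole space. The two weights are the endpoints of a maximal interval on which the aggregated matrix has exactly one negative eigenvalue. Modaresi and Vielma [6] quote the homogeneous form of this theorem and deduce their conic quadratic results from it. Burer and Kılınç-Karzan [3] independently treat a second-order cone intersected with a quadratic, under conditions on the null spaces of the matrices. Wang and Kılınç-Karzan [8] give a constructive proof for the epigraphs that arise in the generalized trust region subproblem. Dey, Muñoz and Serrano [4] simplify Yıldıran's separation argument and extend it to certain triples of quadratics, but obtain a possibly infinite family of aggregations. Blekherman, Dey and Sun [1] generalize that argument and bound the number of aggregations by using Yıldıran's results on matrix pencils. Blekherman and Dunbar [2] study three quadratics by topological methods.

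In this paper we prove the homogeneous theorem [6, Theorem 1] in full, and deduce its quadratic and conic quadratic versions [6, Theorem 2 and Proposition 5]. These theorems are due to [9] and [6], and our contribution is the proof. Like [3] and [8], we write a point of the proposed hull as a convex combination of two feasible points. Those papers move along a null vector at an endpoint of the interval of weights, and in general no suitable null vector exists. We take the direction from a weight just outside the interval, where a suitable one always exists (Lemma 2). No structure theory of pencils is needed, and degenerate pencils require no separate treatment. The one form of the S-lemma that we use is proved in a few lines.

Section 2 contains the notation and preliminaries. Section 3 proves the convex hull theorems. Section 4 treats non-strict inequalities, gives an example, and compares the proof with earlier ones.

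## 2 Notation and preliminaries

We write $\pi^-(P)$ and $\pi^+(P)$ for the numbers of negative and positive eigenvalues of a symmetric matrix $P$. A *cone* is a set closed under multiplication by positive scalars. A *plane* is a two-dimensional linear subspace. All hyperplanes are linear, and for $\mathcal H=\{y: h^Ty=0\}$ we put $\mathcal H^+:=\{y:h^Ty>0\}$. A hyperplane is a *separator* of a cone if it does not meet the cone. A *semi-convex cone* (SCC) is the disjoint union of an open convex cone and its negative.

### 2.1 Aggregations

Let $P_0,P_1$ be real symmetric matrices of order $n+1$. For $\lambda\in[0,1]$ define

$$P_\lambda:=(1-\lambda)P_0+\lambda P_1,\qquad q_\lambda(y):=y^TP_\lambda y,\qquad \mathcal S_\lambda:=\{y\in\mathbb R^{n+1}:q_\lambda(y)<0\},$$

and let

$$\mathcal S:=\mathcal S_0\cap\mathcal S_1,\qquad E:=\{\lambda\in[0,1]:\pi^-(P_\lambda)=1\},\qquad \delta:=q_1-q_0.$$

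Since $q_\lambda=q_0+\lambda\delta$, we have

$$\mathcal S\subseteq\mathcal S_\alpha\cap\mathcal S_\beta\subseteq\mathcal S_\lambda\qquad\text{for }0\le\alpha\le\lambda\le\beta\le1,\tag{1}$$

and

$$q_\lambda(y)<0\ \text{ and }\ \delta(y)=0\quad\Longrightarrow\quad y\in\mathcal S.\tag{2}$$

### 2.2 Forms with one negative eigenvalue

Suppose $\mathcal S\ne\emptyset$, so that $\pi^-(P_\lambda)\ge1$ for all $\lambda\in[0,1]$. Recall that $\pi^-(P_\lambda)$ is the largest dimension of a subspace on which $q_\lambda$ is negative definite. This gives three standard facts.

- **(F1)** $\lambda\in E$ if and only if $q_\lambda$ is negative definite on no plane. In particular, $E$ is closed, and $\lambda\in E$ whenever $q_\lambda\ge0$ on a hyperplane.
- **(F2)** If $\lambda\in E$ and $y,w\in\mathcal S_\lambda$, then $y^TP_\lambda w\ne0$.
- **(F3)** If $\lambda\notin E$, then every $y\in\mathcal S_\lambda$ lies in a plane on which $q_\lambda$ is negative definite.

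Indeed, two vectors $y,w\in\mathcal S_\lambda$ with $y^TP_\lambda w=0$ span a plane on which $q_\lambda$ is negative definite. This proves (F2). It also proves (F3), because for $\lambda\notin E$ the hyperplane $\{w:y^TP_\lambda w=0\}$ meets $\mathcal S_\lambda$ by (F1). Since $E$ is closed, its connected components are closed intervals, possibly single points.

Fix a reference point $z\in\mathcal S$. For $\lambda\in E$ the spectral theorem gives $P_\lambda=V_\lambda V_\lambda^T-u_\lambda u_\lambda^T$, and we choose the sign of the vector $u_\lambda$ so that $u_\lambda^Tz>0$. Then $\mathcal S_\lambda$ is the disjoint union of the open convex cones $\mathcal K_\lambda$ and $-\mathcal K_\lambda$, where

$$\mathcal K_\lambda:=\{y:\|V_\lambda^Ty\|_2<u_\lambda^Ty\}.\tag{3}$$

Thus $\mathcal K_\lambda$ is the connected component of $\mathcal S_\lambda$ that contains $z$, and it is given by one strict conic quadratic inequality.

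### 2.3 The S-lemma

The following form of the S-lemma is known as Yuan's lemma [10]; see also [7]. We include a connectedness proof of a familiar kind and claim no novelty for it.

**Lemma 1** *Let $\mathcal H$ be a hyperplane and $0\le\alpha\le\beta\le1$. If $\mathcal H\cap\mathcal S_\alpha\cap\mathcal S_\beta=\emptyset$, then $q_\mu\ge0$ on $\mathcal H$ for some $\mu\in[\alpha,\beta]$.*

*Proof* Replacing $q_0,q_1$ by $q_\alpha,q_\beta$, we may assume $[\alpha,\beta]=[0,1]$. Suppose no such $\mu$ exists. By (2), the relatively open sets

$$\Lambda_\pm:=\{\lambda\in[0,1]:\ q_\lambda(y)<0\text{ and }\pm\delta(y)>0\text{ for some }y\in\mathcal H\}$$

then cover $[0,1]$. Since $\mathcal H\cap\mathcal S=\emptyset$, we have $0\notin\Lambda_-$ and $1\notin\Lambda_+$. So both sets are non-empty, and by connectedness they share a point $\lambda$, with witnesses $y_+,y_-\in\mathcal H$.

Changing the sign of $y_-$ if necessary, assume $y_+^TP_\lambda y_-\le0$. Then $q_\lambda<0$ on the segment $[y_+,y_-]\subseteq\mathcal H$, and $\delta$ has a zero on this segment. By (2) this zero lies in $\mathcal H\cap\mathcal S$, a contradiction. □

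## 3 Direct characterization of convex hulls

We first prove the homogeneous theorem and then specialize it to quadratic and conic quadratic sets.

### 3.1 Homogeneous quadratic sets

The next lemma is the main step.

**Lemma 2** *Let $\mathcal S\neq\emptyset$ and let $[\alpha,\beta]$ be a connected component of $E$. Every $y\in(\mathcal S_\alpha\cap\mathcal S_\beta)\setminus\mathcal S$ lies on a segment that is contained in $\mathcal S_\alpha\cap\mathcal S_\beta$ and has both endpoints in $\mathcal S$.*

*Proof* By the symmetry between $q_0$ and $q_1$, assume $q_1(y)\ge0$. Since $q_\beta(y)<0$, we have $\beta<1$ and $\delta(y)>0$. Because $[\alpha,\beta]$ is a component of $E$, we can choose $\lambda\in(\beta,1]\setminus E$ so close to $\beta$ that $q_\lambda(y)<0$.

By (F3), $q_\lambda$ is negative definite on a plane containing $y$. By (F1), $q_\beta$ is not, so this plane contains a vector $w$ with $q_\lambda(w)<0\le q_\beta(w)$. Hence $\delta(w)<0$.

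The quadratic $t\mapsto\delta(y+tw)$ is positive at $0$ and has a negative leading coefficient. It therefore has roots $t_-<0<t_+$ and is non-negative between them. For $t\in[t_-,t_+]$ the point $p=y+tw$ lies in the plane, and it is non-zero because $\delta(y)$ and $\delta(w)$ have opposite signs. Thus

$$q_\alpha(p)\le q_\beta(p)\le q_\lambda(p)<0.$$

The endpoints $y+t_\pm w$ belong to $\mathcal S$ by (2). □

For a hyperplane $\mathcal H$, let $D_{\mathcal H}:=\{\lambda\in[0,1]:q_\lambda\ge0\text{ on }\mathcal H\}$. The following statement contains Theorem 1 of [6] and its conic quadratic form.

**Theorem 1** *Let $\mathcal S\ne\emptyset$, let $\mathcal H$ be a separator of $\mathcal S$, and take the reference point $z$ in $\mathcal H^+\cap\mathcal S$.*

*(i) The set $E$ is non-empty, and exactly one of its connected components $[\alpha,\beta]$ satisfies*

$$\mathcal H\cap\mathcal S_\alpha\cap\mathcal S_\beta=\emptyset.\tag{4}$$

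*It is the component that contains the non-empty interval $D_{\mathcal H}$.*

*(ii) For this component, $\mathcal S_\alpha\cap\mathcal S_\beta$ is an SCC and*

$$\operatorname{conv}(\mathcal H^+\cap\mathcal S)=\mathcal H^+\cap\mathcal S_\alpha\cap\mathcal S_\beta=\mathcal K_\alpha\cap\mathcal K_\beta.\tag{5}$$

*Every point of this set is a convex combination of at most two points of $\mathcal H^+\cap\mathcal S$.*

*(iii) The cones $\mathcal S_\alpha$ and $\mathcal S_\beta$ have a common separator $\mathcal H_s$ with $\mathcal H_s^+\cap\mathcal S_\alpha=\mathcal K_\alpha$ and $\mathcal H_s^+\cap\mathcal S_\beta=\mathcal K_\beta$.*

*Proof* (i) The set $D_{\mathcal H}$ is an interval because $q_\lambda$ is affine in $\lambda$. It is non-empty by Lemma 1 and contained in $E$ by (F1). By Lemma 1 and (1), a component of $E$ satisfies (4) if and only if it meets $D_{\mathcal H}$. Exactly one component does.

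(ii) Let $\mathcal T:=\mathcal H^+\cap\mathcal S_\alpha\cap\mathcal S_\beta$ and $\mu\in D_{\mathcal H}$. Given $y,w\in\mathcal T$, choose $c>0$ with $y-cw\in\mathcal H$. By (1),

$$2c\,y^TP_\mu w=q_\mu(y)+c^2q_\mu(w)-q_\mu(y-cw)<0.$$

By (1) and (F2), the function $\lambda\mapsto y^TP_\lambda w$ has no zero in $[\alpha,\beta]$, so it is negative on all of $[\alpha,\beta]$. Expanding $q_\alpha(y+w)$ and $q_\beta(y+w)$ now gives $y+w\in\mathcal T$. Hence the open cone $\mathcal T$ is convex, and by (4) the set $\mathcal S_\alpha\cap\mathcal S_\beta=\mathcal T\cup(-\mathcal T)$ is an SCC.

The cone $\mathcal T$ contains $\mathcal H^+\cap\mathcal S$ by (1). If $y\in\mathcal T\setminus\mathcal S$, the segment given by Lemma 2 avoids $\mathcal H$ by (4), so its endpoints lie in $\mathcal H^+\cap\mathcal S$. This proves the first equality in (5) and the claim about two points.

Since $\mathcal T$ is connected and contains $z$, it lies in $\mathcal K_\alpha\cap\mathcal K_\beta$. Conversely, $\mathcal K_\alpha\cap\mathcal K_\beta$ is convex, contains $z$ and avoids $\mathcal H$, so it lies in $\mathcal T$.

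(iii) A point of $\mathcal K_\alpha\cap(-\mathcal K_\beta)$ would lie in $\mathcal T\subseteq\mathcal K_\beta$ or in $-\mathcal T\subseteq-\mathcal K_\alpha$, and both are impossible. The open convex cones $\mathcal K_\alpha$ and $-\mathcal K_\beta$ are therefore disjoint, so they lie strictly on opposite sides of a hyperplane $\mathcal H_s$. Orient it so that $\mathcal K_\alpha\subseteq\mathcal H_s^+$. Then also $\mathcal K_\beta\subseteq\mathcal H_s^+$, which proves the claim. □

### 3.2 Quadratic sets

Write $y=(x,x_0)\in\mathbb R^n\times\mathbb R$, and let $\mathcal E:=\{y:x_0=0\}$ and $\mathcal E^+:=\{y:x_0>0\}$. The *section* of a cone $\mathcal X\subseteq\mathbb R^{n+1}$ is $X:=\{x:(x,1)\in\mathcal X\}$. Its convex hull satisfies

$$\operatorname{conv}(X)\subseteq\{x:(x,1)\in\operatorname{conv}(\mathcal X)\},\qquad\text{with equality if }\mathcal X\subseteq\mathcal E^+.\tag{6}$$

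The inclusion is clear. For the equality, a convex combination $(x,1)=\sum_j\theta_j(x^j,x_0^j)$ of points of $\mathcal X\subseteq\mathcal E^+$ gives the convex combination $x=\sum_j(\theta_jx_0^j)(x^j/x_0^j)$ of points of $X$.

Let $S$, $S_\lambda$ and $K_\lambda$ be the sections of $\mathcal S$, $\mathcal S_\lambda$ and $\mathcal K_\lambda$. Thus $S$ is an arbitrary set given by two strict quadratic inequalities in $\mathbb R^n$. Let $D:=D_{\mathcal E}$, the set of weights for which the leading $n\times n$ block of $P_\lambda$ is positive semidefinite.

**Theorem 2** ([9]; [6, Theorem 2 and Section 3.1]) *Let $S\ne\emptyset$ and take $z\in S\times\{1\}$. If $D=\emptyset$, then $\operatorname{conv}(S)=\mathbb R^n$. Otherwise $D$ lies in one connected component $[\alpha,\beta]$ of $E$, and*

$$\operatorname{conv}(S)=S_\alpha\cap S_\beta=K_\alpha\cap K_\beta.$$

*Proof* If $D=\emptyset$, Lemma 1 gives a point $(d,0)\in\mathcal S$. For any $x$, both $x+td$ and $x-td$ then lie in $S$ for large $t$, so $x\in\operatorname{conv}(S)$. If $D\ne\emptyset$, then $\mathcal E$ is a separator of $\mathcal S$ by (1). Apply Theorem 1 with $\mathcal H=\mathcal E$, and (6) with $\mathcal X=\mathcal E^+\cap\mathcal S$. □

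### 3.3 Conic quadratic sets

Let $C$ be the section of

$$\mathcal C:=\{(x,x_0):\ \|A_0x-d_0x_0\|_2<a_0^Tx-g_0x_0,\quad q_1(x,x_0)<0\},$$

where $q_1$ is any quadratic form. Define

$$q_0(x,x_0):=\|A_0x-d_0x_0\|_2^2-(a_0^Tx-g_0x_0)^2,\qquad\mathcal H_0:=\{(x,x_0):a_0^Tx-g_0x_0=0\}.$$

**Theorem 3** ([6, Proposition 5]) *Let $C\ne\emptyset$ and take $z\in C\times\{1\}$. Exactly one connected component $[\alpha,\beta]$ of $E$ satisfies $\mathcal H_0\cap\mathcal S_\alpha\cap\mathcal S_\beta=\emptyset$. It has $\alpha=0$, and*

$$\operatorname{conv}(C)\subseteq K_0\cap K_\beta,$$

*with equality if $\mathcal C\subseteq\mathcal E^+$.*

*Proof* Since $C\neq\emptyset$, we have $(a_0,-g_0)\ne0$, so $\mathcal H_0$ is a hyperplane. On it $q_0\ge0$, so it is a separator of $\mathcal S$ and $0\in D_{\mathcal H_0}$. Moreover $\mathcal C=\mathcal H_0^+\cap\mathcal S$. Apply Theorem 1 with $\mathcal H=\mathcal H_0$, and (6) with $\mathcal X=\mathcal C$. □

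### 3.4 Structure of the set $E$

The proofs of Theorems 1–3 are now complete. In [6] the components of $E$ are labeled using a further result of Yıldıran, quoted there as Lemma 1. We did not need it, but we prove it for $\mathcal S\neq\emptyset$ so that this part of the description is also self-contained.

**Proposition 1** *If $\mathcal S\ne\emptyset$, then $E$ has at most two connected components. Every endpoint $\gamma\in(0,1)$ of a component is a generalized eigenvalue of the pencil, that is, $\operatorname{rank}P_\gamma<\max_\lambda\operatorname{rank}P_\lambda$.*

*Proof* Such an endpoint $\gamma$ is a limit of weights $\lambda\notin E$. Those close to $\gamma$ satisfy $\pi^+(P_\lambda)\ge\pi^+(P_\gamma)$ and $\pi^-(P_\lambda)>\pi^-(P_\gamma)$, which proves the second claim.

For $\lambda\in E$ and $y,w\in\mathcal S$, (3) and the Cauchy–Schwarz inequality show that $y^TP_\lambda w$ is negative if $y,w$ lie in the same one of the cones $\pm\mathcal K_\lambda$, and positive otherwise. In the second case we say that $\lambda$ *splits* $y$ and $w$. Suppose that $\lambda_1<\lambda_2<\lambda_3$ lie in distinct components of $E$, and put $\mathcal U:=\mathcal S\cap\mathcal K_{\lambda_2}$.

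Let $j\in\{1,3\}$. Choose $\nu\notin E$ between $\lambda_j$ and $\lambda_2$, and a plane on which $q_\nu$ is negative definite. Neither $q_{\lambda_j}$ nor $q_{\lambda_2}$ is negative definite there. So $\delta$ takes both signs on the plane, and hence vanishes at two independent vectors $y,w$ of it. By (2) we can rescale these so that $y,w\in\mathcal U$ and $q_\lambda(y)=q_\lambda(w)=-1$ for all $\lambda$. Then $q_\lambda$ is negative definite on the plane exactly when the affine function $f(\lambda):=y^TP_\lambda w$ satisfies $|f(\lambda)|<1$. Thus $f(\lambda_2)\le-1<f(\nu)$, which forces $f(\lambda_j)>-1$ and so $f(\lambda_j)\ge1$. Therefore each of $\lambda_1,\lambda_3$ splits a pair in $\mathcal U$.

Some pair in $\mathcal U$ is split by both. To see this, take a pair split by $\lambda_1$. If $\lambda_3$ does not split it, then $\lambda_3$ splits both members from some third point of $\mathcal U$, and $\lambda_1$ splits that point from one of them. For a pair $y,w$ split by both, the affine function $y^TP_\lambda w$ is positive at $\lambda_1$ and $\lambda_3$ and negative at $\lambda_2$. This is impossible. □

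## 4 Closed convex hulls and comparisons

### 4.1 Non-strict inequalities

For each set $X$ defined above by strict inequalities, let $X^\le$ be the set obtained by making them non-strict. The topological assumption of [6], where the strict set is written as the interior, is

$$X^\le\subseteq\overline X.\tag{7}$$

**Corollary 1** ([6, Corollaries 1–3])

*(i) In the setting of Theorem 1, if $X=\mathcal H^+\cap\mathcal S$ satisfies (7), then $\overline{\operatorname{conv}}(X^\le)=\mathcal K_\alpha^\le\cap\mathcal K_\beta^\le$.*

*(ii) In the setting of Theorem 2, if $D=\emptyset$, then $\overline{\operatorname{conv}}(S^\le)=\mathbb R^n$. If $D\neq\emptyset$ and $S$ satisfies (7), then $\overline{\operatorname{conv}}(S^\le)=K_\alpha^\le\cap K_\beta^\le$.*

*(iii) In the setting of Theorem 3, if $C$ satisfies (7), then $\overline{\operatorname{conv}}(C^\le)\subseteq K_0^\le\cap K_\beta^\le$. Equality holds if in addition $x_0\ge0$ on $\mathcal C^\le$.*

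*Proof* As in [6], we take closures. Under (7), $\overline{\operatorname{conv}}(X^\le)$ is the closure of $\operatorname{conv}(X)$. If $y\in\mathcal K_\alpha^\le\cap\mathcal K_\beta^\le$, then $(1-t)y+tz\in\mathcal K_\alpha\cap\mathcal K_\beta$ for $0<t\le1$. So the closure of $\mathcal K_\alpha\cap\mathcal K_\beta$ is $\mathcal K_\alpha^\le\cap\mathcal K_\beta^\le$, and the same holds for the sections when the last coordinate of $z$ is $1$. Finally, $\mathcal C$ is open, so $x_0\ge0$ on $\mathcal C$ implies $\mathcal C\subseteq\mathcal E^+$. The claims now follow from Theorems 1–3. □

### 4.2 An illustrative example

The following instance, from [3] and [6, Example 6], shows why Lemma 2 uses a weight outside $E$.

*Example 1* In coordinates $(x_1,x_2,x_0)$, let $q_0=x_1^2-x_2^2$, $q_1=x_1(x_2-x_0)$ and $\mathcal H^+=\{x_2>0\}$. Here $E=\{0,1\}$ and $\alpha=\beta=0$. The point $y=(1,2,0)$ lies in $\mathcal K_0$, but $q_1(y)=2$.

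The null space of $P_\beta$ is the $x_0$-axis, and $q_1$ is affine in that direction. So no segment through $y$ in that direction has both endpoints in $\mathcal S$.

Instead take $\lambda=1/4$ and $w=(1,0,11)$. Then $q_0(w)=1$, and $4q_\lambda(sy+tw)=-7s^2-3st-8t^2$ is negative definite. The roots of $\delta(y+tw)=5-11t-12t^2$ are $-5/4$ and $1/3$. They place $y$ between the points $(-1/4,\,2,\,-55/4)$ and $(4/3,\,2,\,11/3)$ of $\mathcal H^+\cap\mathcal S$.

### 4.3 Comparison to earlier proofs

*Proofs by separation.* The proof in [6] rests on the homogeneous theorem, which it takes from Lemmas 4–7 of [9]. According to the account in [4], Yıldıran combines separation and the S-lemma with several structural results on the pencil.

The shorter argument of [4] and [1], stated for $n\ge3$, separates each outside point from the hull and applies an S-lemma on the separating hyperplane. This yields one aggregation for each outside point. It does not by itself show that the weights needed are the endpoints of one component of $E$, and the finite description in [1] relies on the pencil results of [9].

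Here the component is chosen first, and Lemma 2 turns its maximality directly into exactness of the hull. Lemma 1 is used only on the given hyperplane, to identify the component. The hull formula of Theorem 3 does not need it at all, since one can take $\mu=0$. The separation theorem enters only in Theorem 1(iii), on which nothing else depends.

*Proofs by segments.* The closest arguments to Lemma 2 are those of [3] and [8]. In our notation, [3] assumes $0\in E$ and a condition on the null space of $P_0$. For exactness it also requires a null vector $w$ of the final aggregated matrix with $q_1(w)<0$, unless the final weight is $1$. Both null space conditions fail in Example 1.

The idea of moving in both directions until the aggregated quadratics agree appears in [8, Lemma 3]. There it is applied to epigraphs for which some aggregation of the quadratic parts is positive definite, and the semidefinite case is reached by a limiting argument that gives the closed hull. Choosing $w$ in a plane on which a nearby form is negative definite removes the null space conditions, the epigraph structure and the limiting argument.
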